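# Staircase Payouts and the Minimum Probability of Drawdown

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fund in a Black-Scholes market pays out at a rate $c(w)$, a continuous, non-decreasing function of its value that exceeds the riskless interest $rw$. The fund is invested so as to minimize its probability of drawdown, and we ask how $c$ should be chosen. If drawdown is not certain, then, on the paths that avoid it, the average of $c(W_t)/W_t-r$ over $[0,T]$ is asymptotically at most an explicit constant divided by $\ln T$. The constant is attained as a limit, and only by payout functions that are asymptotically geometric staircases. We also compare payout functions that share a ruin exponent $\gamma>0$. Among them, the proportional payout never minimizes the rate at which drawdown risk accumulates, and we find the minimal rate to first order as $\gamma\to\infty$.

## 1. Introduction

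We study the choice of payout function for a fund whose manager minimizes the probability of *drawdown*, the event that the fund's value $W$ falls to a fraction $\alpha\in(0,1)$ of its running maximum. Angoshtari, Bayraktar, and Young (2016), henceforth ABY, solve the manager's problem for a given non-decreasing payout function $c$. Building on Pestien and Sudderth (1985) and Bäuerle and Bayraktar (2014), they show that the strategy that minimizes the probability of ruin is also optimal for drawdown. We take the position of the trustees, who choose $c$ knowing that the manager will follow this strategy. How much can they pay out without making drawdown certain, and what shape should $c$ have?

Let $r$ be the riskless rate and $\delta$ half the squared Sharpe ratio. Suppose that $c$ is continuous and non-decreasing, with $c(w)>rw$ for all $w$. We prove that, almost surely on the event that drawdown never occurs,
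$$
\limsup_{T\to\infty}\frac{\ln T}{T}\int_0^T\Big(\frac{c(W_t)}{W_t}-r\Big)dt\le\frac{\delta}{r+\delta}\Big(\delta\ln\frac1\alpha+r\,\frac{1-\alpha}{\alpha}\Big).
$$
The bound is attained as a limit, with an arbitrarily small probability of drawdown. Every payout function that attains it in this way is asymptotically a staircase: its rungs are a factor $1/\alpha$ apart, and between two rungs it pays the interest on the upper one. If $c(w)/w$ has a limit, the best constant is the strictly smaller $\delta\ln(1/\alpha)$.

Staircases do well because the manager takes almost no risk near a rung, just as near the safe level in Browne (1997). A rung that has been passed is therefore rarely crossed again, and every drawdown must cross one.

Our second result shows that ruin and drawdown, which agree on how to invest, disagree on how to pay out. Suppose the minimum probability of ruin decays like $w^{-\gamma+o(1)}$. Under proportional payout, the probability of growing to $N$ without drawdown is $N^{-\beta}$, with $\beta=\gamma/(\alpha^{-\gamma}-1)$. For every $\gamma>0$, some payout function with the same $\gamma$ has a smaller $\beta$. As $\gamma\to\infty$, the infimum of $\beta$ is asymptotic to $(1+\delta/r)\,\alpha^\gamma\ln\gamma/\ln(1/\alpha)$, and staircases again achieve it.

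In earlier work, spending is tied to past maxima (Dybvig, 1995; Bayraktar and Young, 2008), or drawdown is excluded by a constraint on strategies that observe the maximum (Grossman and Zhou, 1993; Elie and Touzi, 2008; Kardaras et al., 2017). Here, both payout and investment depend on the current value alone. Lehoczky (1977) gives the drawdown law of a fixed diffusion; see also Salminen and Vallois (2024). Closest to our first result is Pinsky (2010), who determines when a transient diffusion eventually stops making down-crossings of a given length. The smooth payout function in Proposition 3.5 is the counterpart of his critical drift. Our contribution is to optimize over all payout functions, including oscillating ones.

The functional in our second result is a continuous version of the Shapiro-Diananda cyclic sums. Sadov (2016) bounds those sums from below, and Sheremet (2026) proves that Sadov's constant is sharp and analyzes their Fourier modes. Our problem has a prescribed decay rate and a one-sided constraint, and its lower bound needs a different argument.

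Section 2 sets up the problem and translates the monotonicity of $c$ into a bound on the scale function. Section 3 finds the largest long-run payout, and Section 4 treats payout functions with a given ruin exponent.

## 2. Problem statement and preliminary results

The market has a riskless asset with rate $r>0$ and a geometric Brownian motion with drift $\mu>r$ and volatility $\sigma>0$. If the amount $\pi_t$ is held in the risky asset, then
$$
dW_t=[rW_t+(\mu-r)\pi_t-c(W_t)]\,dt+\sigma\pi_t\,dB_t .
$$
Strategies are progressively measurable and locally square integrable, and weak solutions are allowed. Let $M_t=\sup_{u\le t}W_u$, and normalize $W_0=M_0=1$. Define $\tau_\alpha=\inf\{t:W_t\le\alpha M_t\}$, and let $\phi$ be the infimum of $\mathbf P(\tau_\alpha<\infty)$ over strategies. We write
$$
\delta=\frac12\Big(\frac{\mu-r}{\sigma}\Big)^2,\qquad a=\ln\frac1\alpha,\qquad k=\frac r{r+\delta}.
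$$

**Assumption 2.1.** The payout function belongs to the class $\mathcal C$ of continuous, non-decreasing functions on $(0,\infty)$ with $\varepsilon(w):=c(w)-rw>0$ for all $w$. This is Assumption 2.1 of ABY with an infinite safe level. $\square$

Under the strategy $\pi^*(w)=2\varepsilon(w)/(\mu-r)$ of ABY,
$$
dW_t=\varepsilon(W_t)\big(dt+\sqrt{2/\delta}\,dB_t\big),\qquad \mathcal Lf=\varepsilon f'+\frac{\varepsilon^2}{\delta}f'',\tag{2.1}
$$
in which $\mathcal L$ is the generator. Up to $\tau_\alpha$, (2.1) has a weak solution that is unique in law (Karatzas and Shreve, 1991, Section 5.5). It does not explode, because $\mathcal L\sqrt w\le\delta\sqrt w/4$. Define
$$
U(w)=\int_1^w\frac{\delta\,dy}{\varepsilon(y)},\qquad s(w)=\int_1^we^{-U(y)}dy,\qquad A(w)=s(w)-s(\alpha w),\qquad \Lambda(u,w)=\int_u^w\frac{s'(y)}{A(y)}\,dy.
$$
The scale function $s$ is increasing and concave.

The next proposition is the solution of ABY (Proposition 3.3 and Theorem 3.1) in Lehoczky's form. We recall the proof because the limit $N\to\infty$ matters here. Let $\tau_N$ be the hitting time of $N>1$.

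**Proposition 2.1.** *The maximum of $\mathbf P(\tau_N<\tau_\alpha)$ over strategies is $e^{-\Lambda(1,N)}$, and $\phi=1-e^{-\Lambda(1,\infty)}$. The strategy $\pi^*$ attains both values. Moreover, $W_t\to\infty$ almost surely on $\{\tau_\alpha=\infty\}$.*

*Proof.* Under any strategy, the drift of $-e^{-\theta W}$ is at most $e^{-\theta W}(\delta-\theta\varepsilon(W))$. For large $\theta$, this is below a negative constant on $[\alpha,N]$, so $\tau_\alpha\wedge\tau_N<\infty$ almost surely.

The drift of $s(W)$ is $-(s'/\varepsilon)\big(\varepsilon-(\mu-r)\pi/2\big)^2$. The function $H(w,m)=e^{-\Lambda(m,N)}(s(w)-s(\alpha m))/A(m)$ satisfies $H_m(m,m)=0$. Thus, $H(W,M)$ stopped at $\tau_\alpha\wedge\tau_N$ is a bounded supermartingale, and a martingale under $\pi^*$. Its terminal value is $\mathbf 1_{\{\tau_N<\tau_\alpha\}}$, which proves the first claim. Finally, $\{\tau_\alpha=\infty\}=\bigcap_N\{\tau_N<\tau_\alpha\}$ almost surely, and $W>\alpha M$ on this event. $\square$

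**Example 2.1.** If $c(w)=rw+\delta$, then $s'(y)/A(y)=1/(e^{(1-\alpha)y}-1)$, so
$$
1-\phi=\big(1-e^{-(1-\alpha)}\big)^{1/(1-\alpha)}>0 .
$$
Proposition 4.3 of ABY (arXiv version of 11 December 2015) asserts that drawdown is certain whenever $c(w)-rw$ is eventually bounded away from zero, and this example shows that it is incorrect. The bounds on $f$ in its proof carry an extra factor in the subtracted term. The results that we use from ABY do not depend on that proposition. $\square$

When $s(\infty)<\infty$, set
$$
\psi=s(\infty)-s,\qquad V=-\ln\psi,\qquad \ell=\frac1{V'}=\frac{\psi}{s'},\qquad R(w)=V(w)-V(\alpha w).
$$
The minimum probability of ever falling from $w$ to a fixed ruin level $u<w$ is $\psi(w)/\psi(u)$ (Bäuerle and Bayraktar, 2014, Theorem 4.1). Direct computation gives
$$
\frac{s'}{A}=\frac{V'}{e^R-1},\qquad 1+\ell'=\frac{\delta\ell}{\varepsilon}.\tag{2.2}
$$
The monotonicity of $c$ enters through the following lemma.

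**Lemma 2.2.** *If $s(\infty)<\infty$, then $\varepsilon\le(r+\delta)\ell$ and $\ell'\ge-k$.*

*Proof.* We have $\varepsilon(w+t)\ge\varepsilon(w)-rt$ for $t\ge0$. Hence,
$$
\frac{s'(w+t)}{s'(w)}\ge\Big(1-\frac{rt}{\varepsilon(w)}\Big)^{\delta/r},\qquad 0\le t<\frac{\varepsilon(w)}r .
$$
Integration over $t$ gives the first inequality, and (2.2) then gives the second. $\square$

## 3. Largest long-run payout when drawdown is not certain

In this section, the fund follows $\pi^*$. Define
$$
\mathcal S=\{\tau_\alpha=\infty\},\qquad X_T=\int_0^T\frac{\varepsilon(W_t)}{W_t}\,dt,\qquad K=a+k(e^a-1-a).
$$
Then $\delta K$ is the constant displayed in the introduction. The letter $C$ denotes finite constants that may change from line to line.

**Lemma 3.1.** *Suppose $\phi<1$. Then $s(\infty)<\infty$, $R(w)\to\infty$, and*
$$
s'(w)\le C(y/w)^2s'(y),\qquad\alpha\le y\le w.\tag{3.1}
$$
*The functions $\ell(w)/w$ and $\varepsilon(w)/w$ are bounded on $[\alpha,\infty)$. Also, $Y(w)=\int_\alpha^wdy/s'(y)$ satisfies*
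$$
\ln Y(w)\ge(1+o(1))\,a^{-1}\ln w\,\ln\ln w.\tag{3.2}
$$

*Proof.* Let $b(w)=A(w/\alpha)/A(w)$. For $y\ge w$, we have $A(y)\le s(y)-s(\alpha w)$, so
$$
\Lambda(w,w/\alpha)\ge\ln(1+b(w)).
$$
This is the continuous form of the block estimate in Sadov (2016, Theorem 2). Because $\Lambda(1,\infty)<\infty$, it follows that $b(w)\to0$ and $\sum_{n\ge0}b(\alpha^{-n})<\infty$. Therefore, $\psi(w)=\sum_{j\ge1}A(w/\alpha^j)$ is finite, and $1/(e^R-1)=\psi/A\to0$.

By concavity, $s'(w/\alpha^2)/s'(w)\le\alpha\,b(w/\alpha)$, which is eventually below $\alpha^4$. Since $s'$ decreases, (3.1) follows. Integrating (3.1) over $w\in[y,\infty)$ gives $\ell(y)\le Cy$, and Lemma 2.2 gives $\varepsilon(y)\le Cy$.

By the inequality of arithmetic and geometric means,
$$
A(\alpha^{-n})=A(1)\prod_{j=0}^{n-1}b(\alpha^{-j})\le A(1)(C/n)^n.
$$
By Cauchy-Schwarz, $Y(\alpha^{-n})A(\alpha^{-n})\ge(1-\alpha)^2$. Thus, $\ln Y(\alpha^{-n})\ge n\ln n-O(n)$, and (3.2) follows because $Y$ increases. $\square$

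Next, we bound the growth of the fund and express the cumulative payout through the deterministic function
$$
G(w)=\ln w+\int_1^w\frac{\ell(y)}{y^2}\,dy .
$$

**Lemma 3.2.** *Suppose $\phi<1$. Almost surely on $\mathcal S$, as $T\to\infty$,*
$$
\ln W_T\le(1+o(1))\,\frac{a\delta T}{\ln T}\qquad\text{and}\qquad X_T\sim G(W_T).
$$

*Proof.* The first claim uses the standard state-price density argument. Because $\mathcal LY=2\varepsilon Y'$,
$$
dY(W_t)=\sqrt{2/\delta}\;\varepsilon(W_t)Y'(W_t)\big(dB_t+\sqrt{2\delta}\,dt\big).
$$
Hence, $Y(W_t)e^{-\sqrt{2\delta}B_t-\delta t}$, stopped at $\tau_\alpha$, is a non-negative local martingale, and its paths are almost surely bounded. On $\mathcal S$, it follows that $\ln Y(W_T)\le(1+o(1))\delta T$. Now apply (3.2).

For the second claim, let $J(w)=\int_1^wdy/(y^2s'(y))$ and $F=G-\psi J$. Then
$$
F'(w)=\frac1w+s'(w)J(w),\qquad \mathcal LF(w)=\frac{\varepsilon(w)}w .
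$$
By (3.1), $ws'(w)J(w)$ is bounded on $[\alpha,\infty)$. Hence, so are $wF'$ and $G-F=\ell s'J$.

Up to $\tau_\alpha$, Itô's formula gives $F(W_T)=X_T+I_T$, in which $I$ is a continuous local martingale with
$$
\langle I\rangle_T=\frac2\delta\int_0^T\big(\varepsilon F'\big)^2(W_t)\,dt\le CX_T.
$$
Writing $I$ as a time-changed Brownian motion shows that $I_T=o(X_T)+O(1)$. Since $G(W_T)\to\infty$ on $\mathcal S$, the claim follows. $\square$

We call $c$ an *asymptotic staircase* if there are levels $1=z_0<z_1<\cdots$ tending to infinity, with $p_n:=\ln(z_n/z_{n-1})\le a$, such that
$$
\sum_{n=1}^N\Big[p_n(a-p_n)+\int_{z_{n-1}}^{z_n}\frac{|c(w)-rz_n|}{w^2}\,dw\Big]=o(\ln z_N).\tag{3.3}
$$
In words, most of the logarithmic scale is covered by steps of ratio close to $1/\alpha$, on which $c$ is close to the interest on the upper end.

**Proposition 3.3.** *Suppose $\phi<1$. Then $\limsup_{w\to\infty}G(w)/\ln w\le K/a$. If $G(w)/\ln w\to K/a$, then $c$ is an asymptotic staircase. If $c(w)/w$ has a limit at infinity, then $G(w)\sim\ln w$.*

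*Proof.* The function $\eta(w)=\sup_{y\ge w}a/R(y)$ is non-increasing and tends to zero. By the mean value theorem for $x\mapsto V(e^x)$, each interval $(w,w/\alpha)$ contains a point $z$ with $\ell(z)/z\le\eta(w)$.

Put $z_0=1$, and let $z_n$ be the largest $z\in(z_{n-1},z_{n-1}/\alpha]$ with $\ell(z)/z\le\eta(z_{n-1})$. Maximality of $z_n$ forces $z_{n+1}>z_{n-1}/\alpha$. Thus, $\ln z_n$ is of exact order $n$, and $\ell(z_n)=o(z_n)$.

On $[z_{n-1},z_n]$, define
$$
D_n(y)=\ell(z_n)+k(z_n-y)-\ell(y),\qquad d_n=\int_{z_{n-1}}^{z_n}\frac{D_n(y)}{y^2}\,dy.
$$
By Lemma 2.2, $D_n$ is non-increasing. It vanishes at $z_n$, so it is non-negative. With $\chi(p)=(e^p-1)/p$,
$$
\begin{aligned}
G(z_n)-G(z_{n-1})&=p_n+k(e^{p_n}-1-p_n)-d_n+o(1)\\
&=\frac Ka\,p_n-kp_n\big(\chi(a)-\chi(p_n)\big)-d_n+o(1).
\end{aligned}
$$
Because $\chi(a)-\chi(p_n)\ge(a-p_n)/2\ge0$, summation proves the first claim.

If $G(w)/\ln w\to K/a$, the same identity gives $\sum_{n\le N}[p_n(a-p_n)+d_n]=o(N)$. From (2.2), we have $(r+\delta)\ell-\varepsilon=\varepsilon(\ell'+k)/(1-k)$. Therefore, on $[z_{n-1},z_n]$,
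$$
c(y)-rz_n=(r+\delta)\big(\ell(z_n)-D_n(y)\big)-\frac{\varepsilon(y)\,|D_n'(y)|}{1-k}.
$$
Fix $h\in(0,1)$. For $y\le z_{n-1}+hz_n$, use the bound $|c(y)-rz_n|\le Cz_n$. Over the rest of the step, if there is any, the integral of $|D_n'|$ equals $D_n(z_{n-1}+hz_n)\le z_nd_n/h$. Consequently,
$$
\int_{z_{n-1}}^{z_n}\frac{|c(y)-rz_n|}{y^2}\,dy\le C\Big(h+\frac{d_n}h\Big)+o(1),
$$
with $C$ independent of $h$ and $n$. Average over $n\le N$, let $N\to\infty$, and then let $h\to0$ to obtain (3.3).

Finally, Lemma 2.2 gives $\varepsilon(z_n)/z_n\to0$. If $c(w)/w$ has a limit, then $\varepsilon(w)/w\to0$. For each $j\ge1$ and all large $w$, we then have $s'(y)/s'(w)\le(w/y)^{j+1}$ for $y\ge w$, so $\ell(w)\le w/j$. Hence, $G(w)\sim\ln w$. $\square$

To show that these bounds are attained, we need a criterion for maximal growth.

**Lemma 3.4.** *Suppose $\phi<1$ and $\varepsilon$ is piecewise $C^1$. Suppose also that, as $w\to\infty$,*
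$$
\frac{w\varepsilon'(w)}{\varepsilon(w)}\le o(\ln\ln w),\qquad U(w)\le(1+o(1))\,a^{-1}\ln w\,\ln\ln w .\tag{3.4}
$$
*Then $\ln W_T\sim a\delta T/\ln T$ almost surely on $\mathcal S$.*

*Proof.* By Itô's formula, on $\mathcal S$,
$$
U(W_T)=\delta T-\int_0^T\varepsilon'(W_t)\,dt+\sqrt{2\delta}\,B_T .
$$
Lemma 3.2 and Proposition 3.3 give $\ln M_T=O(T)$ and $X_T=O(T/\ln T)$. By (3.4), the integral is at most $o(\ln T)X_T=o(T)$. Thus, $U(W_T)\ge(1+o(1))\delta T$. The second condition in (3.4) turns this into the lower bound on $\ln W_T$, and Lemma 3.2 supplies the upper bound. $\square$

**Proposition 3.5.** *For every $\eta>0$, there are $c_1,c_2\in\mathcal C$, each with $\phi<\eta$ and each satisfying the hypotheses of Lemma 3.4, such that $G(w)\sim(K/a)\ln w$ for $c_1$ and $c_2(w)/w\to r$.*

*Proof.* Suppose $yU'(y)\le\Theta$ on $[\alpha w,w]$, with $\Theta\ge1$. Then
$$
A(w)\ge\alpha w\,s'(\alpha w)\int_1^{1/\alpha}t^{-\Theta-1}dt\ge\frac{\alpha(1-\alpha)\,w\,s'(\alpha w)}\Theta,
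$$
so
$$
\frac{ws'(w)}{A(w)}\le\frac{\Theta}{\alpha(1-\alpha)}\,e^{-(U(w)-U(\alpha w))}.\tag{3.5}
$$
For a large parameter $x_0$, set $\lambda(x)=\ln(x_0+x^+)+3\ln\ln(x_0+x^+)$.

*The staircase.* For $n\in\mathbf Z$, put $w_n=\alpha^{-n}$, $\lambda_n=\lambda(n)$, $\nu_n=\sqrt{\lambda_n}$, and $\varepsilon_n=\delta w_n/\nu_n^3$. Define $c_1=rw+\varepsilon$ by
$$
\varepsilon(w)=\min\Big\{\varepsilon_n(w/w_n)^{\nu_n+1},\ \varepsilon_{n+1}+r(w_{n+1}-w)\Big\},\qquad w_n\le w\le w_{n+1}.
$$
For large $x_0$, the first branch is active at $w_n$ and the second at $w_{n+1}$, so $\varepsilon$ is continuous. On each step, $c_1$ is the minimum of an increasing function and a constant. Thus, $c_1\in\mathcal C$.

The integral of $\delta$ divided by the first branch over $[tw_n,t'w_n]$ is $\lambda_n(t^{-\nu_n}-t'^{-\nu_n})$. For $w=tw_n$ with $1\le t\le1/\alpha$, and for large $x_0$, it follows that
$$
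\begin{aligned}
U(w)-U(\alpha w)&\ge\lambda_{n-1}(t^{-\nu_{n-1}}-\alpha^{\nu_{n-1}})+\lambda_n(1-t^{-\nu_n})\\
&\ge\lambda_{n-1}(1-\alpha^{\nu_{n-1}})\ge\lambda_{n-1}-1.
\end{aligned}
$$
Inequality (3.5) applies with $\Theta=\nu_{n+1}^3/\alpha$. Hence, with constants independent of $x_0$,
$$
\Lambda(1,\infty)\le C\sum_{n\ge0}\lambda_{n+1}^{3/2}e^{-\lambda_{n-1}}\le C\sum_{n\ge0}\frac1{(x_0+n)\ln^{3/2}(x_0+n)},
$$
which tends to zero as $x_0\to\infty$.

Fix $x_0$ so that $\phi<\min(\eta,1)$. On the $n$th step, $w\varepsilon'/\varepsilon\le\nu_n+1$, and
$$
U(w_{n+1})-U(w_n)\le\lambda_n+\frac\delta r\ln\Big(1+\frac{rw_{n+1}}{\varepsilon_{n+1}}\Big)=(1+o(1))\ln n.
$$
Thus, (3.4) holds.

For $1<t<1/\alpha$, we have $\varepsilon(tw_n)/w_n\to r(1/\alpha-t)$. Lemma 2.2 and Fatou's lemma give
$$
\liminf_{n\to\infty}\int_{w_n}^{w_{n+1}}\frac{\ell(y)}{y^2}\,dy\ge k\int_1^{1/\alpha}\frac{1/\alpha-t}{t^2}\,dt=k(e^a-1-a).
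$$
Together with Proposition 3.3, this yields $G(w)\sim(K/a)\ln w$.

*The smooth payout.* Let $c_2(w)=rw+a\delta w/\lambda(\ln w)$, which belongs to $\mathcal C$ for large $x_0$. Here, $wU'(w)=\lambda(\ln w)/a$ and $w\varepsilon'/\varepsilon\le1$, so (3.4) holds. By (3.5),
$$
\Lambda(1,\infty)\le C\int_0^\infty\lambda(x)e^{-\lambda(x-a)}dx,
$$
which tends to zero as $x_0\to\infty$. $\square$

We can now state the main result of this section.

**Theorem 3.1.** *Let $c\in\mathcal C$ satisfy $\phi<1$, and let the fund follow $\pi^*$.*

*(i) Almost surely on $\mathcal S$, $\ \limsup_{T\to\infty}X_T\ln T/T\le\delta K$.*

*(ii) For every $\eta>0$, some $c\in\mathcal C$ with $\phi<\eta$ has $X_T\ln T/T\to\delta K$ almost surely on $\mathcal S$.*

*(iii) If $X_T\ln T/T\to\delta K$ on a subset of $\mathcal S$ of positive probability, then $c$ is an asymptotic staircase.*

*(iv) Within the class of $c\in\mathcal C$ for which $c(w)/w$ has a limit at infinity, statements (i) and (ii) hold with $\delta K$ replaced by $\delta a<\delta K$. This class contains all concave and all convex members of $\mathcal C$.*

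*Proof.* By Lemma 3.2, almost surely on $\mathcal S$,
$$
\frac{X_T\ln T}{T}\sim\frac{G(W_T)}{\ln W_T}\cdot\frac{\ln W_T\,\ln T}{T},
$$
and the last factor has upper limit at most $a\delta$. Proposition 3.3 gives the upper bounds in (i) and (iv). Lemma 3.4 and Proposition 3.5 show that they are attained.

Under the hypothesis of (iii), $\liminf_TG(W_T)/\ln W_T\ge K/a$ along some continuous path that tends to infinity. Such a path visits every large level, so $G(w)/\ln w\to K/a$. Proposition 3.3 then applies. $\square$

**Remark 3.1.** The proof of Proposition 3.3 gives $c(y)\le c(z_n)=(r+o(1))z_n$ for $y\le z_n$. Hence, $\phi<1$ implies
$$
\liminf_{w\to\infty}\frac{c(w)}w=r,\qquad\limsup_{w\to\infty}\frac{c(w)}w\le\frac r\alpha,
$$
and $c_1$ attains the second bound. Thus, $c(w)-rw$ can be of order $w$ at most levels of wealth without making drawdown certain. Its time average relative to wealth is small because the fund lingers near the rungs. $\square$

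**Remark 3.2.** The payout functions $c_1$ and $c_2$ give the same growth, $\ln W_T\sim a\delta T/\ln T$, which is the largest possible by Lemma 3.2. The staircase pays more in excess of interest by the factor $K/a$. For $r=0.04$, $\delta=0.06$, and $\alpha=1/2$, this factor is about $1.18$. The comparison is asymptotic, and it concerns funds that follow $\pi^*$. We do not maximize the payout over other investment strategies. $\square$

## 4. Smallest drawdown exponent for a given ruin exponent

We say that $c\in\mathcal C$ has *ruin exponent* $\gamma>0$ if $s(\infty)<\infty$ and $V(w)/\ln w\to\gamma$. In view of Proposition 2.1, define the *drawdown exponent* and its infimum by
$$
\beta(c)=\liminf_{N\to\infty}\frac{\Lambda(1,N)}{\ln N},\qquad\beta_*(\gamma)=\inf\{\beta(c):c\in\mathcal C\text{ has ruin exponent }\gamma\}.
$$
The proportional payout $c(w)=(r+\delta/(\gamma+1))w$ has ruin exponent $\gamma$ and drawdown exponent $\beta_0(\gamma)=\gamma/(e^{a\gamma}-1)$.

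We work with $v(x)=V(e^x)$, $\rho=1/v'$, and $\Delta(x)=v(x)-v(x-a)>0$. By (2.2) and Lemma 2.2,
$$
\Lambda(e^x,e^{x'})=\int_x^{x'}\frac{dv}{e^\Delta-1},\qquad\text{and}\qquad(\rho(x)+k)e^x\text{ is non-decreasing}.\tag{4.1}
$$

**Proposition 4.1.** *For every $\gamma>0$, $\beta_*(\gamma)<\beta_0(\gamma)$.*

*Proof.* Fix $\omega>0$, and let $v(x)=\gamma x+t\sin\omega x$. Put $\ell(w)=w/v'(\ln w)$ and $\varepsilon=\delta\ell/(1+\ell')$. As $t\to0$, both $\varepsilon(w)/w$ and $\varepsilon'(w)$ tend uniformly to $\delta/(\gamma+1)$. Thus, $c=rw+\varepsilon$ lies in $\mathcal C$ for small $t$. The function $e^{-v(\ln w)}$ is annihilated by $\mathcal L$ and vanishes at infinity, so it is a multiple of $\psi$. In particular, $c$ has ruin exponent $\gamma$.

With $f(u)=1/(e^u-1)$, the exponent $\beta(c)$ is the mean of $v'f(\Delta)$ over a period. Expanding in $t$ gives
$$
\beta(c)=\beta_0(\gamma)+\frac{t^2}2\Big[\gamma f''(a\gamma)(1-\cos\omega a)+\omega f'(a\gamma)\sin\omega a\Big]+O(t^3).
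$$
Because $f'<0$, the bracket is negative when $\omega a$ is slightly larger than $2\pi$. $\square$

The same mismatch, a period slightly shorter than $a$, gives a much larger gain for staircases.

**Proposition 4.2.** *As $\gamma\to\infty$, $\ \beta_*(\gamma)\le(1+o(1))\,e^{-a\gamma}\ln\gamma/(ka)$.*

*Proof.* Let $\gamma$ be large, and put $\zeta=1/(\gamma\ln\gamma)$ and $Q=e^{a-\zeta}$. For $0<h\le Q(1-e^{-\zeta})$, let $c=rQ$ on $[1,Q-h]$, and let $c$ rise linearly to $rQ^2$ on $[Q-h,Q]$. Extend $c$ by $c(Qw)=Qc(w)$. Then $c\in\mathcal C$, and
$$
0\le U(Q)-\frac\delta r\ln\frac{Q-1}h\le\frac\delta r .
$$
The quantity $U(Q)$ is continuous in $h$, is $O(\ln\gamma)$ at the largest $h$, and tends to infinity as $h\to0$. We may therefore choose $h$ so that $U(Q)=(\gamma+1)\ln Q$. Then $\psi(Qw)=Q^{-\gamma}\psi(w)$, so the ruin exponent is $\gamma$, and $\beta(c)=\Lambda(1,Q)/\ln Q$.

Since $\psi(\alpha w)=Q^\gamma\psi(e^{-\zeta}w)$, we have $A(w)\ge(Q^\gamma-1)\psi(e^{-\zeta}w)$. On $[1,e^{-\zeta}Q]$, Lemma 2.2 gives
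$$
\frac{s'(w)}{\psi(e^{-\zeta}w)}\le\frac1{\ell(w)}\le\frac1{k(Q-w)}.
$$
On $[e^{-\zeta}Q,Q]$, the left side is at most $s'(w)/\psi(e^{-\zeta}Q)$, whose integral is at most $1$. Therefore,
$$
\beta(c)\le\frac{1-k^{-1}\ln(1-e^{-\zeta})}{(Q^\gamma-1)\ln Q}\sim\frac{e^{-a\gamma}\ln\gamma}{ka}.\qquad\square
$$

The matching lower bound must cover payout functions with no periodic structure. We first show that $\Delta$ is rarely small when $\beta(c)$ is small.

**Lemma 4.3.** *If $c$ has a positive ruin exponent, then, as $L\to\infty$,*
$$
\int_0^Le^{-\Delta(x)}dx\le(e^a-1)\,\Lambda(1,e^L)+o(L).
$$

*Proof.* Write $w=e^x$. Concavity gives $A(w)\le(1-\alpha)ws'(\alpha w)$, so
$$
\frac{v'(x)}{e^{\Delta}-1}-\frac d{dx}\ln(1-e^{-\Delta})=\frac{v'(x-a)}{e^{\Delta}-1}=e^{-\Delta}\,\frac{\alpha ws'(\alpha w)}{A(w)}\ge\frac{e^{-\Delta}}{e^a-1}.
$$
Integrate over $[0,L]$. It remains to check that $-\ln(1-e^{-\Delta})=\ln(1+\psi/A)$ is $o(\ln w)$. For each $\eta>0$ and all large $w$,
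$$
\tfrac12\psi(w)\le\psi(w)-\psi(w^{1+\eta})\le w^{1+\eta}s'(w)\le\frac{w^\eta A(w)}{1-\alpha},
$$
which proves this. $\square$

**Proposition 4.4.** *As $\gamma\to\infty$, $\ \beta_*(\gamma)\ge(1-o(1))\,e^{-a\gamma}\ln\gamma/(ka)$.*

*Proof.* In each interval of length about $a$, we select a family of points that is spread out with respect to $dv$ and on which $\Delta$ averages at most $a\gamma$.

Let $q(t)=k(e^t-1)$, and fix $t_1\in(0,a)$. Take $\gamma$ so large that the solution $t_0$ of $q(t_0)=2/\gamma$ is below $t_1$. Let $c$ have ruin exponent $\gamma$ and $\beta(c)<\infty$. For $z\in\mathbf R$ and $t\in[t_0,t_1]$, define
$$
m_t(z)=\min_{z-t\le y\le z+a}\Big\{v(y)-\frac{y-z}{q(t)}\Big\},
$$
and let $y(z,t)$ be the smallest minimizer, a Borel function of $(z,t)$. Call $z$ *good* if $\Delta(z+a)>a\gamma/2$.

*Step 1: the minimizers are spread out.* Let $z$ be good. Because $a\gamma/2\ge a/q(t)$, the point $y=z$ gives a smaller value than $y=z+a$. Thus, $y(z,t)<z+a$. The first-order condition gives $\rho(y(z,t))\le q(t)$, with equality unless $y(z,t)=z-t$.

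Take $t'<t$, and write $y=y(z,t)$ and $y'=y(z,t')$. If $y'<y$, then both points are feasible for both problems. Adding the two optimality inequalities gives $(y-y')(1/q(t')-1/q(t))\le0$, which is false. Hence, $y\le y'$.

By (4.1),
$$
\rho(y'-u)\le(q(t')+k)e^u-k=q(t'+u),\qquad u\ge0.\tag{4.2}
$$
We claim that $y'-y\ge t-t'$. If $y=z-t$, this follows from $y'\ge z-t'$. Otherwise, (4.2) gives $q(t)=\rho(y)\le q(t'+y'-y)$, and the claim follows again. Using (4.2) once more,
$$
v(y')-v(y)\ge\int_{t'}^t\frac{du}{q(u)} .
$$
Thus, the image of the measure $dt/q(t)$ under the monotone map $t\mapsto y(z,t)$ is dominated by $dv$. By (4.1), for every good $z$,
$$
\int_{t_0}^{t_1}e^{-\Delta(y(z,t))}\frac{dt}{q(t)}\le\Lambda(e^{z-t_1},e^{z+a}).\tag{4.3}
$$

*Step 2: the values of $\Delta$ telescope.* For every $z$, the point $y(z,t)-a$ is feasible for $m_t(z-a)$. Hence,
$$
\Delta(y(z,t))\le m_t(z)-m_t(z-a).
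$$
Also, $m_t\le v$, and $m_t$ is bounded below on $[-a,0]$ uniformly in $t$. Therefore, uniformly in $t$,
$$
\int_0^L\Delta(y(z,t))\,dz\le av(L)+O(1)=a\gamma L+o(L).\tag{4.4}
$$

*Step 3: averaging.* Let $b_L$ be the Lebesgue measure of the points in $[0,L]$ that are not good. By Lemma 4.3,
$$
b_L\le e^{a\gamma/2}(e^a-1)\Lambda(1,e^{L+a})+o(L).\tag{4.5}
$$
The tangent-line bound $e^{-\Delta}\ge e^{-a\gamma}(1+a\gamma-\Delta)$, the positivity of $\Delta$, and (4.4) give
$$
\int_{\{z\in[0,L]\text{ good}\}}e^{-\Delta(y(z,t))}dz\ge e^{-a\gamma}\big[L-(1+a\gamma)b_L-o(L)\big].
$$
Put $\Gamma=\int_{t_0}^{t_1}dt/q(t)$, and integrate (4.3) over the good $z\in[0,L]$. Each point lies in $[z-t_1,z+a]$ for a set of $z$ of measure $a+t_1$, so
$$
(a+t_1)\Lambda(1,e^{L+a})+O(1)\ge\Gamma e^{-a\gamma}\big[L-(1+a\gamma)b_L-o(L)\big].
$$
Insert (4.5), collect the terms in $\Lambda$, divide by $L$, and take the lower limit as $L\to\infty$. We obtain
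$$
\beta(c)\Big[a+t_1+(e^a-1)(1+a\gamma)\,\Gamma e^{-a\gamma/2}\Big]\ge\Gamma e^{-a\gamma}.
$$
The bracket and the right side do not depend on $c$. As $\gamma\to\infty$,
$$
\Gamma=\frac1k\ln\frac{1-e^{-t_1}}{1-e^{-t_0}}\sim\frac{\ln\gamma}k,
$$
and the bracket tends to $a+t_1$. Letting $t_1\to0$ completes the proof. $\square$

Propositions 4.1, 4.2, and 4.4 together give our second theorem.

**Theorem 4.1.** *For every $\gamma>0$, the proportional payout fails to minimize the drawdown exponent among the payout functions in $\mathcal C$ with ruin exponent $\gamma$. For fixed $r$, $\delta$, and $\alpha$, as $\gamma\to\infty$,*
$$
\beta_*(\gamma)\sim\frac{r+\delta}{r\ln(1/\alpha)}\;\alpha^\gamma\ln\gamma,\qquad\text{whereas}\qquad\beta_0(\gamma)\sim\gamma\,\alpha^\gamma.
$$
*The staircases of Proposition 4.2 attain the first of these rates.* $\square$

**Remark 4.1.** It matters that the steps in Proposition 4.2 are slightly too short. Suppose $c$ has ruin exponent $\gamma$ and $c(w/\alpha)=c(w)/\alpha$ for all $w$. Then $\Delta\equiv a\gamma$, and (4.1) gives $\beta(c)=\beta_0(\gamma)$, whatever the shape of $c$ within a period. The whole gain, a factor of order $\gamma/\ln\gamma$, comes from shortening the period by $1/(\gamma\ln\gamma)$. We have not determined $\beta_*(\gamma)$ exactly for fixed $\gamma$. $\square$
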